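# POINTWISE CONFIDENCE GUARANTEES FROM TWO EXPECTATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A useful confidence score should not exceed the true probability of a label, and on most points it should not fall far below it. Ananthakrishnan, Ben-David and Lechner proposed a grid algorithm with both properties for Lipschitz labeling rules. We give a short, self-contained proof of their result, after correcting two errors in its printed statement. Each property follows from one expectation bound and Markov's inequality. The proof needs no confidence intervals for cell weights, no union bound, and no separation of heavy cells from light ones. It also shows that the scores are valid at all points simultaneously, without widening them to account for the number of cells.

## 1 Introduction

A small average error says little about whether one particular prediction is safe to act on. Ananthakrishnan, Ben-David and Lechner [1] therefore ask for scores that bound the probability of a label from below at each test point, while being non-trivial on most points. They study several kinds of prior knowledge. The construction of their own for which they prove both requirements assumes a Lipschitz labeling rule. This result, Theorems 1 and 2 of [1], is what we call their main theorem. We do not treat their results for other kinds of prior knowledge.

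Their algorithm averages the labels in each cell of a grid. Their analysis regards this average as a ratio of two estimates. It builds an interval for each cell's weight, derives an interval for the ratio, and takes union bounds over the cells. To show that the intervals shrink, it then chooses a weight threshold and treats heavy and light cells separately.

Are any of these steps needed?

We show that all of them can be dropped. Both guarantees become linear once we multiply by the denominator instead of estimating it.

**The scores do not overestimate.** Multiplied by the number of sample points in a cell, the estimation error is a sum of independent centered residuals, plus a Lipschitz term. The exponential moment of this sum exceeds 1 by at most a multiple of the cell's weight. The weights add up to 1, so a single expectation controls every cell.

**The scores are non-trivial.** The width formula itself bounds the product of a cell's statistical width and its empirical weight. Summing over the cells bounds the average width. The only probabilistic input is the variance of a binomial variable.

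Section 2 discusses earlier work, Section 3 fixes notation, and Section 4 states the results. The complete proofs are in the Appendix.

## 2 Related work

The closest work is [1], to which the algorithm and the two guarantees are due. Our numbering and comparisons refer to its version of November 29, 2020. The same authors and Urner later placed such requirements in a broader framework [2]. The proof in [1] relies on Hoeffding's inequality and on two estimation lemmas (Lemmas 1 and 2 there). It also divides the failure probability among the cells, so the intervals it analyzes are wider than those the algorithm returns. We use neither lemma, never introduce the true mean label of a cell, and do not divide the failure probability.

**Intervals from local averages:** Murali, Rojas and Baumann [3] bound the error of a kernel estimate of a Lipschitz label probability at a given query point. They split the error into label noise and Lipschitz bias. This split is classical [4], and we use it too.

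For histogram binning, the usual route is to condition on which sample points fall in a bin and then apply an interval for a mean. Gupta, Podkopaev and Ramdas [5] use an empirical Bernstein bound, Gupta and Ramdas [6] use Hoeffding's inequality, and Park et al. [7] use Clopper–Pearson intervals. For a single bin this route is already short. To give both guarantees for all bins, it is usually combined with a union bound and a separate argument that the random bin counts are large. Our proof omits the conditioning on bin membership and both additional steps.

**Origin of the tools:** The individual inequalities we use are standard. Bounding an exponential by its chord is the first step of Hoeffding's argument [8]. Sums of hyperbolic cosines are a familiar way to control many signed sums in discrepancy theory [9]. Sup-norm bounds that do not depend on the number of cells are well known for empirical frequencies; see [10]. For the expected absolute error of those frequencies, see [11]. Our contribution is the reduction of the theorem of [1] to two elementary computations.

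## 3 Problem definition

Let $P$ be a distribution on $X\times\{0,1\}$, where $X=[0,1]^d$. Write $P_X$ for its marginal and $\ell_P(x)$ for the conditional probability of label 1 at $x$. The **confidence** of a label is
$$C_P(x,1)=\ell_P(x),\qquad C_P(x,0)=1-\ell_P(x).$$

The learner receives an i.i.d. sample $S=(x_i,y_i)_{i=1}^m$ from $P$ and a parameter $\delta\in(0,1)$. It outputs an estimate $\hat\ell_S(x)$ and a width $w_S(x)$, which define the **confidence score**
$$\hat C(x,1)=\hat\ell_S(x)-w_S(x),\qquad \hat C(x,0)=1-\hat\ell_S(x)-w_S(x).$$

Whenever $|\hat\ell_S(x)-\ell_P(x)|\le w_S(x)$, both labels $y$ satisfy
$$C_P(x,y)-2w_S(x)\le \hat C(x,y)\le C_P(x,y).\tag{1}$$
There are thus two things to prove: that the width covers the estimation error, and that it is small on most points.

## 4 Confidence scores for Lipschitz labeling rules

**Lipschitz assumption:** The distribution $P$ is $\lambda$-Lipschitz if $|\ell_P(x)-\ell_P(x')|\le\lambda\|x-x'\|_2$ for all $x,x'\in X$.

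The following is Algorithm 1 of [1], with its width formulas written out and its allowance for bias kept as a parameter $b$. In the notation of [1], $a=w_p(m,\delta/2)$ and $2a/(\hat p-a)=w_\ell(m,\delta,\hat p)$.

> **Algorithm 1** Grid estimate of the labeling rule
>
> **Input:** sample $S$, test point $x$, side length $r>0$, parameter $\delta$, bias allowance $b\ge0$.
>
> 1. Partition $X$ into $K=\lceil 1/r\rceil^d$ grid cells of side $r$, truncated at the boundary. Let $c$ be the cell containing $x$.
> 2. Set $a=\sqrt{\ln(4/\delta)/(2m)}$.
> 3. Let $\hat p_c$ be the fraction of sample points lying in $c$, and let $\hat\ell_c$ be their average label ($0$ if there are none).
> 4. Set $u_c=\min\{1,\,2a/(\hat p_c-a)\}$ if $\hat p_c>a$, and $u_c=1$ otherwise.
>
> **Return** $\hat\ell_S(x)=\hat\ell_c$ and $w_S(x)=\min\{1,\,u_c+b\}$.

The first theorem says that the scores are safe. Theorem 1 of [1] is stated for each fixed $x$. Here one event covers all $x$, as Definition 1 of [1] requires.

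**Theorem 1.** *Let $P$ be $\lambda$-Lipschitz, and let $m\ge1$, $r>0$, $\delta\in(0,1)$ and $b\ge\lambda r\sqrt d$. With probability at least $1-\delta$ over $S\sim P^m$,*
$$|\hat\ell_S(x)-\ell_P(x)|\le w_S(x)\quad\text{for all }x\in X.$$
*On this event, $\hat C(x,y)\le C_P(x,y)$ for all $x$ and $y$.*

The second theorem says that most widths are small. By (1), most scores are then close to the true confidence.

**Theorem 2.** *Run Algorithm 1 with $r=m^{-1/(8d)}$ and $b=\kappa\lambda r$, for fixed $\kappa,\lambda\ge0$. For all $\epsilon_x,\epsilon_c>0$ and $\delta\in(0,1)$ there is an $m_0$ such that, for every $P$ and every $m\ge m_0$, with probability at least $1-\delta$ over $S\sim P^m$,*
$$\Pr_{x\sim P_X}[w_S(x)>\epsilon_c]<\epsilon_x.$$

With $\kappa=\sqrt d$, both theorems apply to the same score.

**Two corrections to the printed statement.** Theorem 1 of [1] interchanges the scores of the labels 0 and 1. It also takes $b=\lambda r\sqrt2$, whereas a cell has diameter $r\sqrt d$. Our Theorem 1 includes the printed constant for $d\le2$, and our Theorem 2 includes it for every $d$. The next example shows that both corrections are necessary.

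**Example 1.** *Take $\delta=1/2$ and $r=1$. There is one cell $c$, and $u_c\to0$ as $m\to\infty$.*

*If $\ell_P\equiv0$ and $\lambda=0$, the interchanged formula gives label 1 a score tending to 1, although its confidence is 0.*

*Now put the labels in the right order, but keep $b=\lambda r\sqrt2$. Let $d\ge3$, $\lambda=1/\sqrt d$ and $\ell_P(x)=\|x\|_2/\sqrt d$. Give the origin mass $1/(4m)$, and put the remaining mass on $(1,\dots,1)$. With probability at least $3/4$, every sample point is $(1,\dots,1)$ and has label 1. The score of label 1 at the origin is then at least $1-\sqrt{2/d}-u_c$. This is positive for large $m$, although the confidence is 0.*

## Appendix

Throughout, $p_c=P_X(c)$ is the weight of the cell $c$.

### Proof of Theorem 1

Put $s=2a$ and $q=e^{ms^2/2}=4/\delta$. For each cell $c$, let
$$Z_c=\sum_{i=1}^m \mathbb 1[x_i\in c]\,\bigl(y_i-\ell_P(x_i)\bigr).$$

Given $x_i$, the residual $t=y_i-\ell_P(x_i)$ lies in $[-1,1]$ and has mean zero. Convexity gives $e^{\pm st}\le\cosh s\pm t\sinh s$, so the conditional mean of $e^{\pm st}$ is at most $\cosh s\le e^{s^2/2}$. By independence of the sample points, and then convexity of $z\mapsto z^m$ on $[0,\infty)$,
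$$\mathbb E\,e^{\pm sZ_c}\le\bigl(1-p_c+p_ce^{s^2/2}\bigr)^m\le 1-p_c+p_c\,q.$$

Since $\sum_c p_c=1$, the sum of nonnegative terms
$$\Phi=\sum_c\bigl(\cosh(sZ_c)-1\bigr)$$
has mean at most $q$. By Markov's inequality, $\Phi\le q/\delta=q^2/4$ with probability at least $1-\delta$. On this event, as $q>4$, every cell satisfies
$$e^{s|Z_c|}\le2\Phi+2\le q^2=e^{ms^2},\qquad\text{that is,}\qquad |Z_c|\le 2am.$$

Now take any $x$, and let $c$ be its cell. If $w_S(x)=1$, the required bound is trivial. Otherwise $\hat p_c>a$ and $w_S(x)=2a/(\hat p_c-a)+b$. The cell has diameter at most $r\sqrt d$, so $\ell_P$ varies by at most $b$ on it. Hence
$$|\hat\ell_c-\ell_P(x)|=\frac1{m\hat p_c}\Bigl|Z_c+\sum_{i:\,x_i\in c}\bigl(\ell_P(x_i)-\ell_P(x)\bigr)\Bigr|\le\frac{2a}{\hat p_c}+b\le w_S(x).$$
The statement about the scores follows from (1). □

### Proof of Theorem 2

By definition, $0\le u_c\le1$ and $(\hat p_c-a)u_c\le2a$. Therefore $\hat p_cu_c\le3a$, and
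$$p_cu_c\le3a+\max\{p_c-\hat p_c,\,0\}.\tag{2}$$

The frequency $\hat p_c$ has mean $p_c$ and variance at most $1/(4m)\le a^2$, so $\mathbb E|p_c-\hat p_c|\le a$. Summing (2) over the cells gives
$$\mathbb E_S\,\mathbb E_{x\sim P_X}\,w_S(x)\le\mathbb E_S\sum_cp_cu_c+b\le4aK+b.$$

Any sample with $\Pr_x[w_S(x)>\epsilon_c]\ge\epsilon_x$ has $\mathbb E_x w_S(x)\ge\epsilon_c\epsilon_x$. By Markov's inequality, such samples have probability at most
$$\frac{4aK+b}{\epsilon_c\epsilon_x}\le\frac{2^{d+2}\sqrt{\ln(4/\delta)}\;m^{-3/8}+\kappa\lambda\, m^{-1/(8d)}}{\epsilon_c\epsilon_x},$$
where we used $K\le(2/r)^d=2^dm^{1/8}$. The right side does not depend on $P$ and tends to zero, so it is at most $\delta$ for all large $m$. □

### A remark on the sample size

Like its counterpart in [1], Theorem 2 asserts only that a sufficient sample size exists. Inequality (2) also gives one that is polylogarithmic in $1/\delta$, if we allow Hoeffding's inequality [8]. That inequality says that the empirical weight of a fixed set falls short of its true weight by more than $t$ with probability at most $e^{-2mt^2}$.

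The sum $\sum_c\max\{p_c-\hat p_c,0\}$ is the largest such shortfall among the $2^K$ unions of cells. It therefore exceeds $a\sqrt K$ with probability at most $2^K(\delta/4)^K\le\delta$. By (2), with probability at least $1-\delta$ we have $\mathbb E_xw_S(x)\le4aK+b$. The conclusion of Theorem 2 thus holds as soon as $4aK+b<\epsilon_c\epsilon_x$.
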